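# How Many Regularizations Determine the Convergence of Convex Functions?

Claude

*Autonomous unpublished manuscript*

Call a family of continuous convex kernels on a nonzero Banach space $X$ *determining* if, for nets of proper lower semicontinuous convex functions, pointwise convergence of the infimal convolutions with each kernel forces slice convergence. We compute the least size of such a family. It is one in finite dimensions and two in all other reflexive spaces. In a nonreflexive space no finite family is determining, however the kernels are chosen. The least size is then a covering number of $X^*$, it is attained by Lipschitz regularizations with respect to equivalent norms, and it is countable exactly when $X$ has an equivalent norm with $w^*$-Kadec dual. For separable spaces the possible values are $1$, $2$, $\aleph_0$ and $\mathfrak c$; in general every infinite cardinal occurs. We also find how many equivalent norms are needed for Wijsman convergence in all of them to imply slice convergence.

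## INTRODUCTION

Let $X\ne\{0\}$ be a real Banach space, and write $\Gamma(X)$ for the set of proper lower semicontinuous convex functions on $X$. By a *kernel* we mean any continuous convex function $k:X\to\mathbb R$. The *regularization* of $f\in\Gamma(X)$ by $k$ is
$$(f\square k)(x)=\inf\{f(u)+k(x-u):u\in X\}.$$
The kernels $\|\cdot\|^2/2\lambda$ give the Moreau envelopes, and the kernels $\mu\|\cdot\|$ give the Lipschitz regularizations.

Regularizations are often used to reduce convergence of epigraphs to pointwise convergence. A net of nonempty closed convex sets $C_\alpha$ *converges slice* to such a set $C$ if $d(W,C_\alpha)\to d(W,C)$ for every nonempty bounded convex set $W$, where $d(W,C)=\inf\{\|w-x\|:w\in W,\ x\in C\}$. It *converges Wijsman* if this holds for singletons $W$. Functions are identified with their epigraphs. In reflexive spaces slice convergence is Mosco convergence [Be1].

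In a reflexive space with a suitable norm, Mosco convergence is equivalent to pointwise convergence of the Moreau envelopes for all $\lambda>0$ [At, Theorem 3.26]; see [BMS] for a version in Hadamard spaces. Azé [Az] obtained a counterpart for Lipschitz regularizations. For general spaces, Beer [Be3] gave a criterion which uses the Lipschitz regularizations of the functions and of their conjugates, and Mentagui and El Hajioui [ME] studied the one-parameter family generated by a general kernel. The result closest to ours is due to Borwein and Vanderwerff [BV2, Corollary 4.5]. It says that pointwise convergence of $f_\alpha\square\mu\|\cdot\|$ to $f\square\mu\|\cdot\|$ for all $\mu>d(0,\operatorname{dom}f^*)$ always implies slice convergence if and only if the dual norm is *$w^*$-Kadec*, that is, the $w^*$ and norm topologies coincide on the dual sphere.

Each of these criteria involves infinitely many kernels, and [BV2, Remark 4.4] shows that neither the small nor the large values of $\mu$ can be discarded. This leads us to ask how many regularizations are needed when the kernels may be chosen freely. Call a family $\mathcal K$ of kernels *determining* if a net $\{f_\alpha\}\subset\Gamma(X)$ converges slice to $f\in\Gamma(X)$ whenever
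$$(f_\alpha\square k)(x)\to(f\square k)(x)\ \text{ in }[-\infty,\infty)\quad\text{for all }x\in X,\ k\in\mathcal K.$$
Let $r(X)$ be the least cardinality of a determining family. We compute $r(X)$ for every $X$ (Theorem 4.5), with the following outcome.

| The space $X$ | $r(X)$ |
|---|---|
| finite dimensional | $1$ |
| infinite dimensional and reflexive | $2$ |
| nonreflexive, with an equivalent norm whose dual is $w^*$-Kadec | $\aleph_0$ |
| all other spaces | uncountable, and $\mathfrak c$ if $X$ is separable |

The main step is Theorem 3.3. Given finitely many kernels on a nonreflexive space, it produces equi-Lipschitz functions whose regularizations converge to those of $f$, although the functions themselves converge pointwise to $f+c$ with $c>0$. So finitely many kernels cannot force Wijsman or Mosco convergence there either. No growth condition is imposed on the kernels, and they need not be related to one another. The proof builds an infinite convex combination, as in the proofs of James's theorem [J, Pr]; the difficulty is that a single combination has to work for all the kernels.

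The infinite values of $r(X)$ are described by a cardinal version of the countable covers used in renorming theory [JNR, R1, R2]. It turns out that in a nonreflexive space no family of kernels is more economical than a well chosen family of norms. This also sharpens Beer's theorem [Be2] that slice convergence is Wijsman convergence for all equivalent norms: either one norm suffices, or uncountably many are needed, and we identify the exact number (Corollary 4.7).

We write $B_X$ for the closed unit ball, $\operatorname{dens}X$ for the density character, $\delta_C$ for the indicator function of $C$, and $f^*$ for the Fenchel conjugate. The dual of an equivalent norm $N$ is denoted by $N^\circ$. Products with $\mathbb R$ carry the maximum norm.

## 1. Preliminary Lemmas

This section records two essentially known facts in the form we need for nets. If a kernel $k$ satisfies $k\le b$ on $aB_X$, where $a>0$, then $k^*\ge a\|\cdot\|-b$. We call a function with such a lower bound *coercive*. For $f\in\Gamma(X)$ the convex function $f\square k$ is locally bounded above, so it is either finite and continuous or identically $-\infty$. Its conjugate is $f^*+k^*$, and in both cases
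$$(f\square k)(x)=\sup\{y(x)-f^*(y)-k^*(y):y\in X^*\}.\tag{1.1}$$
In particular, $y\square k=y-k^*(y)$ for $y\in X^*$.

Consider the following two conditions.

(S1) $d((x,f(x)),\operatorname{epi}f_\alpha)\to0$ for every $x\in\operatorname{dom}f$.

(S2) $d((y,f^*(y)),\operatorname{epi}f_\alpha^*)\to0$ for every $y\in\operatorname{dom}f^*$.

The first lemma is a net version of [AB, Theorem 3.1].

**Lemma 1.1.** *A net $\{f_\alpha\}\subset\Gamma(X)$ converges slice to $f\in\Gamma(X)$ if and only if* (S1) *and* (S2) *hold.*

*Proof.* Slice convergence clearly gives (S1). By Beer's bicontinuity theorem [Be1], it also gives $d(W,\operatorname{epi}f_\alpha^*)\to d(W,\operatorname{epi}f^*)$ for all $w^*$-compact convex $W$, and hence (S2).

Conversely, let $W\subset X\times\mathbb R$ be bounded and convex. By (S1), $\limsup d(W,\operatorname{epi}f_\alpha)\le d(W,\operatorname{epi}f)$. Let $0<\rho<d(W,\operatorname{epi}f)$ and $V=W+\rho B_{X\times\mathbb R}$. Separation gives $y\in X^*$ and $s\ge0$ with
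$$\sup_{(x,t)\in\operatorname{epi}f}(y(x)-st)<\inf_{(x,t)\in V}(y(x)-st).$$
Since $V$ is bounded, we may add to $(y,s)$ a small positive multiple of $(y_0,1)$, where $y_0\in\operatorname{dom}f^*$, and then rescale so that $s=1$. The left side is now $f^*(y)$. By (S2), eventually there is $y_\alpha$ with $f_\alpha^*(y_\alpha)<\inf_V(y_\alpha(x)-t)$. Then $V$ misses $\operatorname{epi}f_\alpha$, so $d(W,\operatorname{epi}f_\alpha)\ge\rho$. $\square$

Part (b) of the next lemma adapts the sandwich argument of [BV2, Theorem 4.1].

**Lemma 1.2.** *Suppose $k$ is a kernel and $f_\alpha\square k\to f\square k$ pointwise. Put $h_\alpha=f_\alpha^*+k^*$ and $h=f^*+k^*$.*

(a) *If $y_\alpha\xrightarrow{w^*}y$, then $\liminf h_\alpha(y_\alpha)\ge h(y)$.*

(b) *If $h(y)<\infty$, there are a subnet $\{f_\beta\}$ and $y_\beta\xrightarrow{w^*}y$ with $\limsup h_\beta(y_\beta)\le h(y)$.*

*Proof.* Write $g_\alpha=f_\alpha\square k$ and $g=f\square k$. Part (a) follows from $h_\alpha(y_\alpha)\ge y_\alpha(x)-g_\alpha(x)\to y(x)-g(x)$.

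In (b), $g$ is finite, and so eventually is $g_\alpha$. Fix $\varepsilon>0$ and $x_1,\dots,x_m\in X$. Put $M=h(y)+g(0)+1+\varepsilon>0$ and $Q=\operatorname{conv}\{\pm Mx_j:j\le m\}$. In finite dimensions, pointwise convergence of finite convex functions to a finite function is uniform on compact sets. Hence eventually $g_\alpha\ge y-h(y)-\varepsilon$ on $Q$ and $g_\alpha(0)\le g(0)+1$. For each such $\alpha$ the sandwich theorem gives $y'\in X^*$ and $s\in\mathbb R$ with
$$y'-s\le g_\alpha\ \text{ on }X,\qquad y'-s\ge y-h(y)-\varepsilon\ \text{ on }Q.$$
Evaluating at $0$ gives $-g(0)-1\le s\le h(y)+\varepsilon$. Consequently $h_\alpha(y')\le h(y)+\varepsilon$ and $y-y'\le M$ on $Q$, so $|(y'-y)(x_j)|\le1$ for all $j$. Indexing these choices by $\alpha$, $\varepsilon$ and $\{x_1,\dots,x_m\}$ gives the subnet. $\square$

## 2. Determining Families: The Reflexive Case

We begin with the elementary half of the problem. A norm is *locally uniformly rotund* (LUR) if $\|v_\alpha\|\to\|v\|$ and $\|v_\alpha+v\|\to2\|v\|$ imply $v_\alpha\to v$. A dual LUR norm is $w^*$-Kadec, and every reflexive space has an equivalent LUR norm whose dual is LUR [DGZ, Chapter VII].

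**Lemma 2.1.** *Let $X$ be reflexive with an LUR norm, and let $k=\frac12\|\cdot\|^2$. If $f_\alpha\square k\to f\square k$ pointwise and* (S2) *holds, then* (S1) *holds.*

*Proof.* The points $(x,f(x))$ with $\partial f(x)\ne\emptyset$ are dense in the graph of $f$ [Ph, Chapter 3], so it is enough to treat these. Let $y\in\partial f(x)$. Choose $v$ with $\|v\|=\|y\|$ and $y(v)=\|y\|^2$, and put $p=x+v$. Then
$$(f\square k)(p)\le f(x)+k(v)=y(p)-f^*(y)-k^*(y).\tag{2.1}$$
By (S2) there are $y_\alpha\to y$ in norm with $\limsup f_\alpha^*(y_\alpha)\le f^*(y)$. By reflexivity there are $v_\alpha$ with $f_\alpha(p-v_\alpha)+k(v_\alpha)=(f_\alpha\square k)(p)$. Fenchel's inequality gives
$$k(v_\alpha)-y_\alpha(v_\alpha)\le(f_\alpha\square k)(p)-y_\alpha(p)+f_\alpha^*(y_\alpha).$$
By (2.1), the upper limit of the right side is at most $-k^*(y)$. So the $v_\alpha$ are eventually bounded, and
$$\tfrac12(\|v_\alpha\|-\|y\|)^2+\bigl(\|y\|\|v_\alpha\|-y(v_\alpha)\bigr)=k(v_\alpha)-y(v_\alpha)+k^*(y)\to0.$$
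Thus $\|v_\alpha\|\to\|v\|$ and $y(v_\alpha)\to y(v)$. It follows that $\|v_\alpha+v\|\to2\|v\|$, whence $v_\alpha\to v$. Therefore $p-v_\alpha\to x$, and $\limsup f_\alpha(p-v_\alpha)\le f(x)$ by (2.1). $\square$

**Proposition 2.2.** *If $X$ is reflexive, then $r(X)\le2$. If $X$ is finite dimensional, then $r(X)=1$.*

*Proof.* Take an LUR norm with LUR dual, and let $k_1=\frac12\|\cdot\|^2$ and $k_2=\frac14\|\cdot\|^2$. Suppose the regularizations by both kernels converge pointwise. By Lemmas 1.1 and 2.1 we need only check (S2). If it fails at $y$, pass to a subnet along which the distances in (S2) are bounded away from $0$. Lemma 1.2(b) for $k_2$ and Lemma 1.2(a) for $k_1$ give a further subnet and $y_\beta\xrightarrow{w^*}y$ with
$$\limsup\bigl(f_\beta^*(y_\beta)+\|y_\beta\|^2\bigr)\le f^*(y)+\|y\|^2,$$
$$\liminf\bigl(f_\beta^*(y_\beta)+\tfrac12\|y_\beta\|^2\bigr)\ge f^*(y)+\tfrac12\|y\|^2.$$
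Subtracting, $\limsup\|y_\beta\|\le\|y\|$. Hence $y_\beta\to y$ in norm and $\limsup f_\beta^*(y_\beta)\le f^*(y)$, a contradiction.

In finite dimensions $w^*$-convergence is norm convergence, so Lemma 1.2(b) for $k_1$ alone gives (S2). $\square$

**Proposition 2.3.** *If $X$ is infinite dimensional, then $r(X)\ge2$.*

*Proof.* Let $k$ be a kernel. If $k^*(y)=\infty$ for some $y$, then $y$ and $y+1$ have the same regularization, and $\{k\}$ is not determining. Otherwise $k^*$ is finite and coercive. For each finite dimensional subspace $F\subset X$ we can then choose $y_F\in F^\perp$ with $k^*(y_F)=k^*(0)+1$. This net is bounded and $w^*$-null, and
$$(y_F+1)\square k=y_F-k^*(0)\to0\square k$$
pointwise. The functions $y_F+1$ are equi-Lipschitz and equal $1$ at the origin, so (S1) fails for the limit $0$. $\square$

## 3. A Characterization of Reflexivity

We now show that finitely many kernels never suffice in a nonreflexive space. A simple case shows what to look for. On $c_0$, let $f(x)=x_1$ and $f_n(x)=x_1+\max\{0,x_n+1\}$. Then $f_n\to f+1$ pointwise. However, $\|e_1+te_n\|_1=1+t$ for $t\ge0$, and (1.1) shows that the Moreau envelopes of $f_n$ converge to those of $f$ for all $\lambda\ge1$. In general we need one point at which all the conjugate kernels grow linearly along one $w^*$-null net.

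Until the end of Proposition 3.2, $X$ is nonreflexive and $\phi_1,\dots,\phi_m:X^*\to(-\infty,\infty]$ are coercive $w^*$-lower semicontinuous convex functions.

Fix $\xi\in X^{**}$ with $d(\xi,X)>1$. For a finite dimensional subspace $F\subset X$ put
$$Z_F=\{z\in B_{X^*}\cap F^\perp:\xi(z)\ge1\},\qquad Z=Z_{\{0\}}.$$
These sets are nonempty, because the norm of $\xi$ on $F^\perp$ is $d(\xi,F)>1$, and they decrease as $F$ increases. By Zorn's lemma they belong to a family $\mathcal C$ of norm closed convex subsets of $X^*$ which is maximal with respect to the finite intersection property. Enlarge $\mathcal C$ in turn to a family $\mathcal F$ of convex sets, not necessarily closed, which is maximal with respect to that property. Both families are stable under finite intersections. A closed convex set either belongs to $\mathcal C$ or misses a member of $\mathcal C$, and a convex set either belongs to $\mathcal F$ or misses a member of $\mathcal F$.

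Every lower semicontinuous convex function $g$ on $X^*$ has an extended real limit along the filter base $\mathcal C$. Indeed, let $L=\inf\{r:\{g\le r\}\in\mathcal C\}$. If $r>L$, then $g\le r$ on a member of $\mathcal C$, and if $r<L$, then $g>r$ on a member of $\mathcal C$. We may therefore define
$$T_i(u,t)=\lim_{z,\,\mathcal C}\phi_i(u+tz)\in(-\infty,\infty]\qquad(u\in X^*,\ t\ge0).$$
Each $T_i$ is jointly convex. Since every $w^*$-neighborhood of $0$ contains some $Z_F$, we have $T_i(u,t)\ge\phi_i(u)=T_i(u,0)$. By convexity, $T_i(u,\cdot)$ is nondecreasing.

The next lemma controls infinite values. When the $\phi_i$ are bounded on bounded sets it is immediate: take $y_0=0$, $E=Z$, $J=\{1,\dots,m\}$ and $R$ large.

**Lemma 3.1.** *There are $y_0\in X^*$, numbers $R,\delta>0$, a set $E\in\mathcal F$ and a set $J\subset\{1,\dots,m\}$ such that the following hold whenever $u=y_0+sw$ with $w\in E$ and $0\le s<R$.*

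(a) *If $i\in J$, then $T_i(u,2\delta)<\infty$, and $\phi_i\ge\phi_i(y_0)+3$ on $y_0+RZ$.*

(b) *If $i\notin J$, then $T_i(u,R-s+t)=\infty$ for all $t>0$.*

*Proof.* The set $D_i=\{u:T_i(u,t)<\infty\text{ for some }t>0\}$ is convex and contained in $\operatorname{dom}\phi_i$. For $u\in X^*$ put
$$I_i(u)=\bigl\{s\ge0:\{z:u+sz\in D_i\}\in\mathcal F\bigr\},\qquad J(u)=\{i:I_i(u)\text{ is unbounded}\}.$$
Since $D_i$ is convex, $I_i(u)$ is an interval, possibly empty. Choose $u_0$ so that $J=J(u_0)$ has as many elements as possible, and choose $s_0>0$ with $[s_0,\infty)\subset I_i(u_0)$ for $i\in J$. By the finite intersection property there is $w_0$ such that $u_0+s_0w_0$ and $u_0+2s_0w_0$ lie in $D_i$ for all $i\in J$. Put $y_0=u_0+s_0w_0$. The identity
$$y_0+sz=\tfrac12(u_0+2s_0w_0)+\tfrac12(u_0+2sz)$$
shows that $J(y_0)\supset J$, and so $J(y_0)=J$.

For $i\in J$ we have $y_0\in D_i$, so we can fix $\delta>0$ with $T_i(y_0,4\delta)<\infty$ for all these $i$. Since $\|z\|\ge1/\|\xi\|$ on $Z$, coercivity gives the second assertion of (a) for all large $R$. Take $R$ so large that also $2R\in I_i(y_0)$ for $i\in J$ and $R\notin I_i(y_0)$ for $i\notin J$. Then some $E\in\mathcal F$ satisfies
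$$y_0+2RE\subset D_i\quad(i\in J),\qquad(y_0+RE)\cap D_i=\emptyset\quad(i\notin J).\tag{3.1}$$

Let $u=y_0+sw$ be as in the statement, and put $\theta=s/(2R)<1/2$. For $i\in J$, the function $T_i$ is finite at $(y_0,4\delta)$ and at $(y_0+2Rw,0)$. It is therefore finite at their convex combination $(u,4(1-\theta)\delta)$, and hence at $(u,2\delta)$. This proves (a).

Suppose (b) fails for some $i\notin J$ and $t>0$. Then $\phi_i$ is bounded above on $u+(R-s+t)C$ for some $C\in\mathcal C$. Pick $z_0\in C\cap E$ and put $u'=u+(R-s)z_0$. Then $u'\in y_0+RE$ and $u'+tC\subset u+(R-s+t)C$. Thus $u'\in D_i$, contrary to (3.1). $\square$

**Proposition 3.2.** *There are $y\in X^*$, $c>0$ and a $w^*$-null net $\{z_\alpha\}\subset B_{X^*}\setminus\{0\}$ such that*
$$\liminf_\alpha\ \inf_{0\le t\le1}\{\phi_i(y+tz_\alpha)-ct\}\ge\phi_i(y)\qquad(i=1,\dots,m).\tag{3.2}$$
*If $X$ is separable, the net may be taken to be a sequence.*

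*Proof.* Take $y_0,R,\delta,E,J$ from Lemma 3.1 and put $c=1/R$. Choose $\lambda_n\in(0,\delta]$ and $\varepsilon_n>0$ with
$$\sum_{n\ge1}\lambda_n=R,\qquad\sum_{n\ge1}\varepsilon_n/\lambda_{n+1}\le c,$$
and let $r_n=\sum_{j\ge n}\lambda_j$. Note that $\varepsilon_n\to0$.

We construct sets $Z\supset C_1\supset C_2\supset\cdots$ in $\mathcal C$ and points $y_n$. Suppose $y_{n-1}$ is known. Since limits along $\mathcal C$ exist, we can choose $C_n$ so that for every $i$ and every
$$\tau\in\{\lambda_n+\lambda_{n+1}\}\cup\{r_n+1/j:j\le n\}$$
the following holds on the set $y_{n-1}+\tau C_n$:
$$\begin{cases}\phi_i\text{ is finite, with oscillation at most }\varepsilon_n,&\text{if }T_i(y_{n-1},\tau)<\infty,\\ \phi_i>n,&\text{if }T_i(y_{n-1},\tau)=\infty.\end{cases}\tag{3.3}$$
Pick $w_n\in C_n\cap E$ and put $y_n=y_{n-1}+\lambda_nw_n$.

The points $y_n$ converge in norm to some $y$. Since $E$ is convex, $y_{n-1}\in y_0+(R-r_n)E$, so Lemma 3.1 applies to $y_{n-1}$ with $s=R-r_n$. Since the $C_n$ are closed, convex and decreasing, $y\in y_{n-1}+r_nC_n$. In particular $y\in y_0+RZ$, and
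$$y+tC_n\subset y_{n-1}+(r_n+t)C_n\qquad(t>0).\tag{3.4}$$
We claim that for every $i$ and every $t\in\{1,\frac12,\frac13,\dots\}$,
$$\liminf_{n\to\infty}\ \inf_{z\in C_n}\phi_i(y+tz)\ge\phi_i(y)+ct.\tag{3.5}$$

If $i\notin J$, then $T_i(y_{n-1},r_n+t)=\infty$ by Lemma 3.1(b). By (3.3) and (3.4), the left side of (3.5) is infinite.

Now fix $i\in J$ and write $\phi=\phi_i$. By Lemma 3.1(a) each $\phi(y_n)$ is finite. Put $\sigma_n=(\phi(y_n)-\phi(y_{n-1}))/\lambda_n$. Convexity gives
$$\phi(y_{n-1}+\tau w_n)\ge\phi(y_{n-1})+\tau\sigma_n\qquad(\tau\ge\lambda_n).\tag{3.6}$$
For $\tau=\lambda_n+\lambda_{n+1}\le2\delta$ the first case of (3.3) applies, and both $y_{n+1}$ and $y_{n-1}+\tau w_n$ lie in $y_{n-1}+\tau C_n$. Hence
$$\phi(y_{n+1})\ge\phi(y_{n-1})+\tau\sigma_n-\varepsilon_n=\phi(y_n)+\lambda_{n+1}\sigma_n-\varepsilon_n.$$
This says that $\sigma_{n+1}\ge\sigma_n-\varepsilon_n/\lambda_{n+1}$, and so $\sigma_n\ge\sigma_l-c$ whenever $n\ge l$. On the other hand, lower semicontinuity and Lemma 3.1(a) give
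$$\liminf_{n\to\infty}\sum_{j\le n}\lambda_j\sigma_j\ge\phi(y)-\phi(y_0)\ge3.$$
Thus $\sigma_l>2/R=2c$ for some $l$, and $\sigma_n\ge c$ for all $n\ge l$. Apply (3.3), (3.4) and (3.6) with $\tau=r_n+t$. For $n\ge\max\{l,1/t\}$ we obtain
$$\inf_{z\in C_n}\phi(y+tz)\ge\min\{n,\ \phi(y_{n-1})+ct-\varepsilon_n\}.$$
Since $\liminf\phi(y_{n-1})\ge\phi(y)$, this proves (3.5).

For $\alpha=(F,n)$ choose $z_\alpha\in Z_F\cap C_n$. This is a $w^*$-null net in $B_{X^*}\setminus\{0\}$. If $X$ is separable, use only the indices $(F_n,n)$, where the $F_n$ increase and have dense union. To prove (3.2) it suffices, by compactness of $[0,1]$, to show that
$$\liminf\phi_i(y+t_\beta z_\beta)\ge\phi_i(y)+ct$$
for every subnet $\{z_\beta\}$ and all $t_\beta\to t$ in $[0,1]$. If $t=0$ or $\phi_i(y)=\infty$, this is $w^*$-lower semicontinuity. Otherwise fix $s=1/j<t$. Eventually $t_\beta>s$, and then
$$\phi_i(y+t_\beta z_\beta)\ge\phi_i(y)+\frac{t_\beta}{s}\bigl(\phi_i(y+sz_\beta)-\phi_i(y)\bigr).$$
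Now (3.5) completes the proof. $\square$

**Theorem 3.3.** *Let $k_1,\dots,k_m$ be kernels on a nonreflexive Banach space $X$. There are $y\in X^*$, $c>0$ and a $w^*$-null net $\{z_\alpha\}\subset B_{X^*}$ such that the functions*
$$f=y,\qquad f_\alpha=\max\{y,\ y+z_\alpha+c\}$$
*satisfy $f_\alpha\square k_i\to f\square k_i$ pointwise for every $i$, while $f_\alpha\to f+c$ pointwise and* (S1) *fails. If $X$ is separable, the net may be taken to be a sequence.*

*Proof.* Apply Proposition 3.2 with $\phi_i=k_i^*$. The conjugate of $f_\alpha$ equals $-ct$ at $y+tz_\alpha$ for $0\le t\le1$, and is infinite elsewhere. By (1.1),
$$y(x)-k_i^*(y)\le(f_\alpha\square k_i)(x)\le y(x)+|z_\alpha(x)|-\inf_{0\le t\le1}\{k_i^*(y+tz_\alpha)-ct\}.$$
By (3.2), the middle term converges to $y(x)-k_i^*(y)=(f\square k_i)(x)$. Clearly $f_\alpha\to f+c$ pointwise. The $f_\alpha$ are equi-Lipschitz with $f_\alpha(0)=c$, so (S1) fails at $0$. $\square$

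Combining this with Proposition 2.2 and Lemma 1.1 gives the characterization.

**Corollary 3.4.** *For a Banach space $X$, the following are equivalent.*

(a) *$X$ is reflexive.*

(b) *Some pair of kernels is determining.*

(c) *There are finitely many kernels such that, for all nets in $\Gamma(X)$ and all $f\in\Gamma(X)$, pointwise convergence of the regularizations to those of $f$ implies* (S1).

**Remark 3.5.** Theorem 3.3 also holds for nonconvex $k_1,\dots,k_m$, provided each $k=k_i$ is continuous, bounded below, and satisfies $k(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Indeed, $k^*$ is then finite, and Proposition 3.2 still applies. Fix $t\in(0,1]$ and choose $v_\alpha$ with
$$(y+tz_\alpha)(v_\alpha)-k(v_\alpha)\ge k^*(y+tz_\alpha)-t^2.$$
The growth of $k$ gives $\|v_\alpha\|\le M$, with $M$ independent of $t$ and $\alpha$. Put $\gamma_\alpha=k(v_\alpha)-y(v_\alpha)+k^*(y)\ge0$. By (3.2), eventually $tz_\alpha(v_\alpha)\ge\gamma_\alpha+ct-2t^2$. Hence $z_\alpha(v_\alpha)\ge c-2t$ and $\gamma_\alpha\le(M+2)t$, so that
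$$(f\square k)(x)\le(f_\alpha\square k)(x)\le f_\alpha(x-v_\alpha)+k(v_\alpha)\le(f\square k)(x)+|z_\alpha(x)|+(M+4)t.$$
As $t$ is arbitrary, the regularizations converge.

## 4. The Number of Regularizations in an Arbitrary Space

It remains to find the infinite values of $r(X)$. Call a family $\mathcal A$ of nonempty $w^*$-compact convex subsets of $X^*$ *fine* if for every $y\in X^*$ and $\varepsilon>0$ there are $A\in\mathcal A$ and a $w^*$-open set $U$ with
$$y\in A\cap U\subset y+\varepsilon B_{X^*}.\tag{4.1}$$
The closed balls form a fine family. Let $n(X)$ be the least cardinality of a fine family. It is infinite, since a fine family covers $X^*$ by bounded sets.

**Lemma 4.1.** *If* (4.1) *holds, there is $\eta>0$ such that $\limsup\|y_\beta-y\|\le2\varepsilon$ whenever $y_\beta\xrightarrow{w^*}y$ and $\limsup d(y_\beta,A)<\eta$.*

*Proof.* Choose $\eta\in(0,\varepsilon)$ and a $w^*$-neighborhood $V$ of $y$ with $V+\eta B_{X^*}\subset U$. Eventually $y_\beta$ lies in $V$ and is within $\eta$ of a point of $A$. That point belongs to $A\cap U$. $\square$

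**Lemma 4.2.** *Let $\Phi$ be a family of proper $w^*$-lower semicontinuous convex functions on $X^*$. Suppose that $y_\alpha\to y$ in norm whenever $y_\alpha\xrightarrow{w^*}y$ and $\phi(y_\alpha)\to\phi(y)$ for all $\phi\in\Phi$. Then $n(X)\le\max\{|\Phi|,\aleph_0\}$.*

*Proof.* Let $\mathcal A$ consist of the nonempty sets $jB_{X^*}\cap\{\phi_1\le q_1\}\cap\dots\cap\{\phi_m\le q_m\}$, where $j\in\mathbb N$, $m\ge0$, $\phi_i\in\Phi$ and $q_i\in\mathbb Q$. Suppose (4.1) cannot be achieved for some $y$ and $\varepsilon$. For each $A\in\mathcal A$ and each $w^*$-open $U$ with $y\in A\cap U$, choose $y_{A,U}\in A\cap U$ with $\|y_{A,U}-y\|>\varepsilon$. Directed by reverse inclusion, this net converges $w^*$ to $y$, and $\limsup\phi(y_{A,U})\le\phi(y)$ for every $\phi\in\Phi$. By lower semicontinuity $\phi(y_{A,U})\to\phi(y)$, contrary to the hypothesis. So $\mathcal A$ is fine. $\square$

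For a nonempty $w^*$-compact convex set $A$, put
$$\Psi_A(y)=d(y,A)+d(-y,A).$$
Both terms are convex, Lipschitz, coercive and $w^*$-lower semicontinuous, and $\Psi_A$ is even. Say that an equivalent norm $N$ is *admissible* for $f$ if $N^\circ(y)<1$ for some $y\in\operatorname{dom}f^*$. For $N=\mu\|\cdot\|$ this is the condition $\mu>d(0,\operatorname{dom}f^*)$ of [BV2].

**Proposition 4.3.** *There is a family $\mathcal N$ of at most $n(X)$ equivalent norms such that $f_\alpha$ converges slice to $f$ whenever $f_\alpha\square N\to f\square N$ pointwise for every $N\in\mathcal N$ admissible for $f$.*

*Proof.* Let $\mathcal A$ be a fine family of cardinality $n(X)$. For $A\in\mathcal A$ and rational $q>\Psi_A(0)$, the set $K_{A,q}=\{\Psi_A\le q\}$ is the dual ball of an equivalent norm $N_{A,q}$. The conjugate of $N_{A,q}$ is the indicator function of $K_{A,q}$. Let $\mathcal N$ consist of these norms and the norms $j\|\cdot\|$, $j\in\mathbb N$.

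Condition (S1) follows as in [BV2, Proposition 1.5]. Fix $x\in\operatorname{dom}f$ and an admissible $j_0\|\cdot\|$. Convergence of the corresponding regularizations at $x$ gives $M$ such that eventually $f_\alpha\ge-M-j_0\|\cdot-x\|$. Given $j>j_0$ and $\varepsilon>0$, eventually there is $u$ with $f_\alpha(u)+j\|u-x\|<f(x)+\varepsilon$. Then $f_\alpha(u)<f(x)+\varepsilon$ and $\|u-x\|\le(f(x)+\varepsilon+M)/(j-j_0)$, which is small for large $j$.

Suppose (S2) fails at $y$. Pass to a subnet along which the distances in (S2) exceed $3\varepsilon$, for some $\varepsilon>0$. Take $A$ as in (4.1), $\eta$ as in Lemma 4.1, and a rational $q$ with $\Psi_A(y)<q<\Psi_A(y)+\eta$. Since $\Psi_A(0)\le\Psi_A(y)<q$, the norm $N_{A,q}$ is defined and admissible for $f$. Lemma 1.2(b) gives a further subnet and points $y_\beta\in K_{A,q}$ with $y_\beta\xrightarrow{w^*}y$ and $\limsup f_\beta^*(y_\beta)\le f^*(y)$. As $y\in A$,
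$$\limsup d(y_\beta,A)\le q-\liminf d(-y_\beta,A)\le q-\Psi_A(y)<\eta.$$
Thus $\limsup\|y_\beta-y\|\le2\varepsilon$, a contradiction. Lemma 1.1 now applies. $\square$

We next evaluate $n(X)$. Part (a) below follows Raja's method of building Kadec norms from countably many convex sets [R1, R2]. The example in (c) is suggested by Talagrand's work on $C[0,\omega_1]$; see [DGZ, Chapter VII].

**Proposition 4.4.** (a) *$n(X)=\aleph_0$ if and only if $X$ has an equivalent norm whose dual is $w^*$-Kadec.*

(b) *$n(X)\le\operatorname{dens}X^*\le n(X)\cdot\operatorname{dens}X$.*

(c) *$n(C[0,\kappa])=\kappa$ for every infinite cardinal $\kappa$.*

*Proof.* (a) Given such a norm, apply Lemma 4.2 to its dual. Conversely, let $\{A_j\}_{j=1}^\infty$ be fine. Put $\Psi=\sum_jc_j\Psi_{A_j}$, where $c_j>0$ and $\sum_jc_j(1+\Psi_{A_j}(0))<\infty$. Then $\{\Psi\le\Psi(0)+1\}$ is the dual ball of an equivalent norm, and $\Psi$ is constant on its sphere. Let $y_\beta\xrightarrow{w^*}y$ in this sphere. Since $\Psi-c_jd(\cdot,A_j)$ is $w^*$-lower semicontinuous, $\limsup d(y_\beta,A_j)\le d(y,A_j)$ for every $j$. By (4.1) and Lemma 4.1, $y_\beta\to y$ in norm.

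(b) The closed balls with rational radii and centers in a dense set form a fine family. For the second inequality, choose in each member of a fine family a $w^*$-dense subset of cardinality at most $\operatorname{dens}X$. By (4.1), the union of these subsets is norm dense in $X^*$.

(c) The dual of $X=C[0,\kappa]$ is $\ell_1[0,\kappa]$, so $n(X)\le\kappa$ by (b). Suppose $\mathcal A$ is fine and $|\mathcal A|<\kappa$. Then $\nu=|\mathcal A|^+$ is a regular uncountable cardinal and $\nu\le\kappa$. For $\gamma<\nu$, let $e_\gamma$ be evaluation at $\gamma$, and choose $A_\gamma,U_\gamma$ as in (4.1) for $y=e_\gamma$ and $\varepsilon=1$. The map $\gamma\mapsto e_\gamma$ is $w^*$-continuous, and distinct evaluations are at distance $2$. So each set $\{\gamma<\nu:A_\gamma=A\}$ is discrete in its relative topology. Fewer than $\nu$ of these sets cover $[0,\nu)$, so one of them is stationary. But a stationary set meets the closed unbounded set of its own limit points, a contradiction. $\square$

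We can now answer the question posed in the introduction.

**Theorem 4.5.** *Let $X\ne\{0\}$ be a Banach space.*

(a) *$r(X)=1$ if and only if $X$ is finite dimensional.*

(b) *$r(X)=2$ if and only if $X$ is infinite dimensional and reflexive.*

(c) *If $X$ is nonreflexive, then $r(X)=n(X)$, and this value is attained by a family of equivalent norms.*

*In particular, $r(X)=\aleph_0$ if and only if $X$ is nonreflexive and has an equivalent norm whose dual is $w^*$-Kadec.*

*Proof.* Propositions 2.2 and 2.3 give the values for reflexive spaces. Let $X$ be nonreflexive. Proposition 4.3 provides a determining family of at most $n(X)$ equivalent norms. Conversely, let $\mathcal K$ be determining. By Theorem 3.3, $\mathcal K$ is infinite. Suppose $y_\alpha\xrightarrow{w^*}y$ and $k^*(y_\alpha)\to k^*(y)$ for all $k\in\mathcal K$. Then $y_\alpha\square k\to y\square k$ pointwise for all $k\in\mathcal K$, so the functions $y_\alpha$ converge slice to $y$. For linear functions, (S2) says that $\|y_\alpha-y\|\to0$. Lemma 4.2 therefore gives $n(X)\le|\mathcal K|$. This proves (c), and with it the remaining implications in (a) and (b). The last assertion follows from Proposition 4.4(a). $\square$

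By Raja's theorem [R2], the renorming condition in Theorem 4.5 is equivalent to the existence of an equivalent dual LUR norm on $X^*$.

**Corollary 4.6.** *If $X$ is separable and nonreflexive, then $r(X)=\aleph_0$ when $X^*$ is separable, and $r(X)=\mathfrak c$ otherwise. Over all nonzero Banach spaces, the values of $r$ are exactly $1$, $2$ and the infinite cardinals.*

*Proof.* For separable $X$, Proposition 4.4(b) gives $n(X)=\operatorname{dens}X^*$, and this is $\mathfrak c$ whenever it is uncountable [St]. The second assertion follows from Proposition 4.4(c), since $C[0,\kappa]$ is nonreflexive. $\square$

For example, $r(\ell_2)=2$, $r(c_0)=\aleph_0$, $r(C[0,\omega_1])=\aleph_1$ and $r(\ell_1)=\mathfrak c$. The same cardinal $n(X)$ counts the norms needed in Beer's theorem.

**Corollary 4.7.** *Let $w(X)$ be the least cardinality of a family $\mathcal N$ of equivalent norms such that, for nets of nonempty closed convex sets, Wijsman convergence to $C$ with respect to every $N\in\mathcal N$ implies slice convergence to $C$. Then $w(X)=1$ if $n(X)=\aleph_0$, and $w(X)=n(X)$ otherwise.*

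*Proof.* Wijsman convergence implies slice convergence when the dual norm is $w^*$-Kadec [BV1], so Proposition 4.4(a) gives the first assertion. Since $\delta_C\square N$ is the distance to $C$ in the norm $N$, Proposition 4.3 gives $w(X)\le n(X)$.

Now let $\mathcal N$ be as in the statement. Suppose $y_\alpha\xrightarrow{w^*}y$ and $N^\circ(y_\alpha)\to N^\circ(y)$ for all $N\in\mathcal N$. We show that $y_\alpha\to y$ in norm; this is clear if $y=0$. Otherwise, the $N$-distance from $x$ to the hyperplane $\{y_\alpha=1\}$ is $|y_\alpha(x)-1|/N^\circ(y_\alpha)$. These hyperplanes therefore converge Wijsman to $\{y=1\}$ for every $N\in\mathcal N$, and hence they converge slice. For each $\rho>0$ they eventually miss $\rho B_X\cap\ker y$, so that $\|y_\alpha|_{\ker y}\|\le1/\rho$. Together with $w^*$-convergence, this gives norm convergence. Lemma 4.2 now yields $n(X)\le\max\{|\mathcal N|,\aleph_0\}$. $\square$

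**Remark 4.8.** (a) The criteria in Propositions 2.2 and 4.3 are necessary as well as sufficient. If $f_\alpha$ converges slice to $f$, then (S1) gives $\limsup f_\alpha\square k\le f\square k$ for every kernel. By (S2) and (1.1),
$$\liminf(f_\alpha\square k)(x)\ge y(x)-f^*(y)-k^*(y)$$
whenever $k^*$ is finite and continuous at $y$. For the quadratic kernels this covers every $y$. For a norm admissible for $f$ it covers the open dual ball, which by convexity yields the same supremum in (1.1) as the closed ball.

(b) The number $r(X)$ is defined by means of nets. For separable $X$, Corollary 3.4 also holds with sequences in place of nets, by the last assertion of Theorem 3.3. We do not claim that the uncountable values of $r(X)$ stay the same when only sequences are tested.

## References

[At] H. Attouch, *Variational Convergence for Functions and Operators*, Pitman, London, 1984.

[AB] H. Attouch and G. Beer, On the convergence of subdifferentials of convex functions, *Arch. Math.* **60** (1993), 389–400.

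[Az] D. Azé, Caractérisation de la convergence au sens de Mosco en terme d'approximations inf-convolutives, *Ann. Fac. Sci. Toulouse Math.* **8** (1986/87), 293–314.

[BMS] M. Bačák, M. Montag and G. Steidl, Convergence of functions and their Moreau envelopes on Hadamard spaces, arXiv:1604.08047.

[Be1] G. Beer, The slice topology: a viable alternative to Mosco convergence in nonreflexive spaces, *Nonlinear Anal.* **19** (1992), 271–290.

[Be2] G. Beer, Wijsman convergence of convex sets under renorming, *Nonlinear Anal.* **22** (1994), 207–216.

[Be3] G. Beer, Lipschitz regularization and the convergence of convex functions, *Numer. Funct. Anal. Optim.* **15** (1994), 31–46.

[BV1] J. M. Borwein and J. D. Vanderwerff, Dual Kadec–Klee norms and the relationships between Wijsman, slice and Mosco convergence, *Michigan Math. J.* **41** (1994), 371–387.

[BV2] J. M. Borwein and J. D. Vanderwerff, Convergence of Lipschitz regularizations of convex functions, *J. Funct. Anal.* **128** (1995), 139–162.

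[DGZ] R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[J] R. C. James, Weakly compact sets, *Trans. Amer. Math. Soc.* **113** (1964), 129–140.

[JNR] J. E. Jayne, I. Namioka and C. A. Rogers, σ-fragmentable Banach spaces, *Mathematika* **39** (1992), 161–188 and 197–215.

[ME] D. Mentagui and K. El Hajioui, Convergences des fonctions convexes et approximations inf-convolutives généralisées, *Publ. Inst. Math. (Beograd)* **72(86)** (2002), 123–136.

[Ph] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, Lecture Notes in Math. 1364, Springer, Berlin, 1989.

[Pr] J. D. Pryce, Weak compactness in locally convex spaces, *Proc. Amer. Math. Soc.* **17** (1966), 148–155.

[R1] M. Raja, Kadec norms and Borel sets in a Banach space, *Studia Math.* **136** (1999), 1–16.

[R2] M. Raja, On dual locally uniformly rotund norms, *Israel J. Math.* **129** (2002), 77–91.

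[St] C. Stegall, The Radon–Nikodym property in conjugate Banach spaces, *Trans. Amer. Math. Soc.* **206** (1975), 213–223.
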